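\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\begin{trivlist}
\item[\hskip \labelsep {\bfseries Remark}]}{\hfill$\Box$\end{trivlist}}

\def\CM{{\mathcal M}}
\def\CN{{\mathcal N}}

\title{On the NP-Hardness of Minimum-Power Channel Allocation in OFDMA
Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meeting the users' rate targets with minimum total power is a basic
allocation task in orthogonal frequency-division multiple access
(OFDMA). Yuan, Joung, Ho, and Sun proved that the task is NP-hard for
the logarithmic rate function, using five lemmas on the structure of
optimal solutions. A shorter proof by Liu relies on per-channel power
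limits, which the original problem does not have. We prove the
original theorem by one elementary inequality and a direct reduction
from exact cover by 3-sets. The proof needs no power limits,
water-filling, or convexity argument. Its rate targets are uniform, and
its numbers are polynomially bounded integers. Next, we use the same
inequality to recover NP-hardness when every user must receive a
consecutive block of channels of given size. Finally, we show that,
unless $\mathrm{P}=\mathrm{NP}$, neither version with $N$ channels and
binary-encoded input can be approximated in polynomial time within a
factor of $2^{N^c}$, for any constant $c$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An orthogonal frequency-division multiple access (OFDMA) system
divides its channels among the users and selects a transmit power for
each channel. We consider making these two decisions so that all rate
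targets are met at the least total power, where power $P$ on a channel
of gain $g$ yields the rate $\log_2(1+gP)$. The problem is known as
minimum-power channel allocation (MPCA). Yuan, Joung, Ho, and Sun
\cite{YuJoHoSu13} proved that MPCA is NP-hard. They also proved that
it stays so for uniform targets, and when the users must receive
consecutive blocks of given sizes.

Our question is how little analysis these results require. The
obstacle in a reduction is that power is a continuous and unbounded
variable, so a user that lacks a channel can compensate on the others.
In \cite{YuJoHoSu13}, this is handled by characterizing the optimal
solutions of an instance built from 3-satisfiability (3-SAT). Other
analyses work with different models. As discussed in
\cite{YuJoHoSu13}, the powers are fixed in \cite{GrBo06}, and the
hardness proof in \cite{HuGaKrSr10} uses a specially designed rate
function. In \cite{DeMoAb10}, the rates come from a finite set of
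transmission formats. Liu and Dai \cite{LiDa14} and Liu \cite{Li14}
limit the power on each channel and study
feasibility.\footnote{Remark 1 of \cite{LiDa14} states that the
argument extends to a total power budget. We do not rely on that
argument. Its equation (11) specifies gains through triples consisting
of a user and two channels, whereas a gain in the model depends on one
user and one channel only.} The proof in \cite{Li14}, by reduction
from 3-partition, is offered as a simplification of
\cite{YuJoHoSu13}, and is the simplest earlier proof that we know of.
As written, however, it does not cover MPCA, which has no power limits
and is always feasible.

We choose the gains so far apart that compensating for a single
missing channel costs more than the budget of the whole system. There
is then no need to know what an optimal solution looks like. This
leads to the following contributions.

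\begin{itemize}
\item We give a short proof that MPCA is NP-hard, even with uniform
targets and polynomially bounded integer data. This recovers Theorem 1
and Corollary 2 of \cite{YuJoHoSu13}. The only external result used is
the NP-completeness of exact cover by 3-sets.

\item With no further estimate, we recover Theorem 4 of
\cite{YuJoHoSu13}, on consecutive blocks of given sizes.

\item By enlarging one parameter, we show that, unless
$\mathrm{P}=\mathrm{NP}$, neither version has a polynomial-time
$2^{N^c}$-approximation, where $N$ is the number of channels and $c$
is any constant. This result uses exponentially large gains, encoded
in binary.
\end{itemize}

The combinatorial patterns in our reductions are known. Having one
user per triple, with spare items for the triples that are not
selected, follows the scheduling reduction of Lenstra, Shmoys, and
Tardos \cite{LeShTa90}; see \cite{BeDa05} for its counterpart in fair
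allocation. A choice between one good channel and several poorer ones
appears in both \cite{DeMoAb10} and \cite{YuJoHoSu13}. In
\cite{DeMoAb10}, unwanted transmission formats are also excluded by
making them exceed the power budget, and in \cite{Li14} additive
weights are placed in the exponents of the gains. What we add is
Lemma~\ref{lem:served}, which makes these patterns work for continuous
and unlimited power.

Section~\ref{sec:system} defines the problem. Section~\ref{sec:base}
contains the complete proof of the base result.
Section~\ref{sec:restriction} treats consecutive blocks and
approximation, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:system}

We use the model and notation of \cite{YuJoHoSu13}, in which MPCA is
the following problem.

\begin{description}
\item[Input:] Users $\CM=\{1,\dots,M\}$ and channels
$\CN=\{1,\dots,N\}$, where $M\le N$, a gain $g_{mn}>0$ for each user
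$m$ and channel $n$, and a target $R_m>0$ for each user $m$.

\item[Output:] Pairwise disjoint sets $\CN_1,\dots,\CN_M\subseteq\CN$
and powers $P_{mn}\ge0$ that minimize
$\sum_{m\in\CM}\sum_{n\in\CN_m}P_{mn}$, subject to
$\sum_{n\in\CN_m}\log_2(1+g_{mn}P_{mn})\ge R_m$ for all $m\in\CM$.
\end{description}

We call $(\CN_1,\dots,\CN_M)$ an allocation, and say that user $m$
holds the channels in $\CN_m$. The rate constraint of user $m$ will be
used in its product form,
\begin{equation}
\label{eq:rate}
\prod_{n\in\CN_m}(1+g_{mn}P_{mn})\ \ge\ 2^{R_m}.
\end{equation}

\section{Hardness of MPCA: Base Results}
\label{sec:base}

We reduce from exact cover by 3-sets (X3C). The input consists of
$3q$ elements, with $q\ge1$, and $s$ three-element subsets, called
triples. The question is whether $q$ of the triples are pairwise
disjoint. X3C is NP-complete \cite[Problem SP2]{GaJo79}; it contains
three-dimensional matching \cite{Ka72} as a special case. We assume
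$s\ge q$, since the answer is no otherwise.

The MPCA instances that we construct have $N\ge3$ channels and a
parameter $T\ge N$, which is a power of two. Every target equals
$9\log_2T$, so the right-hand side of \eqref{eq:rate} is $T^9$. For
each user, some channels are \emph{strong}, with gain $T^{10}$, at
most three are \emph{medium}, with gain $T^4$, and all others have
gain $1$. We call this a \emph{three-level instance}. A user is
\emph{served} if it holds a strong channel or three medium channels.

\begin{lemma}
\label{lem:served}
Consider an allocation in a three-level instance. If all users are
served, the targets can be met with total power at most $N/T\le1$.
Otherwise, they cannot be met with total power at most $1$.
\end{lemma}

\begin{proof}
Put power $1/T$ on every allocated channel. In \eqref{eq:rate}, a
strong channel contributes a factor above $T^9$, and a medium channel
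a factor above $T^3$. Hence every served user meets its target.

If user $m$ is not served, the gains of the channels it holds have
product at most $T^8$. For $g\ge1$ and $P\ge0$, we have
$1+gP\le g(1+P)\le ge^P$. With total power at most $1$, this gives
\[
\prod_{n\in\CN_m}(1+g_{mn}P_{mn})\ \le\ T^8e\ <\ T^9. \qedhere
\]
\end{proof}

\begin{theorem}
\label{theo:nphard}
MPCA is NP-hard.
\end{theorem}

\begin{proof}
Given an X3C instance, create one user per triple, one channel per
element, and $s-q$ spare channels. For each user, the channels of its
three elements are medium, and the spare channels are strong. Thus
$M=s$ and $N=s+2q$. Let $T$ be the least power of two with $T\ge N$.
The construction takes polynomial time. By Lemma~\ref{lem:served}, the
minimum power is at most $1$ if and only if all users can be served.

If $q$ triples are pairwise disjoint, give their users their element
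channels, and give each of the other $s-q$ users a spare channel. This
serves all users. Conversely, suppose that all users are served. At
least $q$ of them hold no spare channel, so each of these holds its
three element channels. As channels are not shared, their triples are
pairwise disjoint.
\end{proof}

\begin{corollary}
\label{cor:uniform}
MPCA is NP-hard in the strong sense, even if all users have the same
rate target.
\end{corollary}

\begin{proof}
In the above reduction $T<2N$. Hence the gains and the common target
$9\log_2T$ are positive integers below $(2N)^{10}$.
\end{proof}

\begin{remark}
It is useful to see which steps of the earlier proofs have
disappeared. The proof in \cite{YuJoHoSu13} starts from 3-SAT with
bounded occurrences. Its five lemmas use the water-filling optimality
conditions, exchange arguments, and numerical comparisons of the power
needed on one to four channels. Lemma~\ref{lem:served} replaces all of
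them.

The proof in \cite{Li14} represents an item of size $a_n$ by a channel
of gain $2^{a_n}-1$ and power limit $1$, and examines when an
auxiliary sum-rate bound is tight. Carrying it over to MPCA takes an
additional argument, to rule out shifting power between channels.
Moreover, since the gain has $a_n$ bits, even ordinary NP-hardness
rests on the strong NP-completeness of 3-partition. The standard proof
of that fact goes from three-dimensional matching through two further
reductions \cite[Section 4.2]{GaJo79}. The proof of
Theorem~\ref{theo:nphard} applies directly to three-dimensional
matching, has no tightness step, and gives strong NP-hardness.
\end{remark}

\begin{remark}
Our common target grows as $\log N$. The instances in
\cite{YuJoHoSu13} have unit targets, although this is not part of the
statements there. For the interested reader,
Appendix~\ref{sec:unit} shows that the users and channels of
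Theorem~\ref{theo:nphard} also give hardness for unit targets, at the
cost of a short convexity argument. No other result depends on the
appendix.
\end{remark}

\section{Hardness with Restrictions on Channel Allocation}
\label{sec:restriction}

Suppose now that the size of each set $\CN_m$ is prescribed, and that
its channels must be consecutive. To make the medium channels of a
user adjacent, we give every triple its own copies of its elements.
The block sizes three and one, and the padding by dummy channels, are
taken from \cite[Appendix B]{YuJoHoSu13}.

\begin{theorem}
\label{theo:blocks}
MPCA is NP-hard in the strong sense also when each set $\CN_m$ must
consist of consecutive channels and its size is part of the input.
This holds even for uniform targets.
\end{theorem}

\begin{proof}
Given an X3C instance, create a user of block size three for each
triple $S$, and a user of block size one for each element $u$. The
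channel sequence consists of $s+q$ blocks of three channels, as
follows.
\begin{itemize}
\item Each triple $S$ has a block with channels $(S,u)$, $u\in S$.
Channel $(S,u)$ is medium for user $S$ and strong for user $u$.
\item Each of the other $q$ blocks has one spare channel, which is
strong for all triple users, and two dummy channels.
\end{itemize}
All remaining gains are $1$, and $T$ is the least power of two with
$T\ge N$. This is a three-level instance with $M=s+3q\le 3s+3q=N$ and
polynomially bounded data. By Lemma~\ref{lem:served}, it suffices to
show that all users can be served under the restrictions if and only
if $q$ triples are pairwise disjoint.

Suppose that $q$ triples are pairwise disjoint. Give their users the
$q$ blocks with spare channels, and give every other triple user its
own block. Each element $u$ lies in one selected triple $S$, and user
$u$ takes the free channel $(S,u)$. This respects the restrictions and
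serves all users.

Conversely, suppose that all users are served. Each element user $u$
holds some channel $(S,u)$. User $S$ then lacks a medium channel, and
must hold a spare one. Hence the triples whose users hold spare
channels cover all $3q$ elements. There are at most $q$ such triples,
so there are exactly $q$, and they are pairwise disjoint.
\end{proof}

Both reductions remain correct for larger $T$, which has the following
consequence.

\begin{corollary}
\label{cor:approx}
Let $c$ be a fixed positive integer, and let the input be encoded in
binary. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm
for MPCA always finds a solution whose power is within a factor of
$2^{N^c}$ of the minimum. The same holds under the restrictions of
Theorem~\ref{theo:blocks}.
\end{corollary}

\begin{proof}
In either reduction, let $T$ be the least power of two with
$T\ge N2^{N^c}$. All numbers have $O(N^c)$ bits. If the answer to X3C
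is yes, such an algorithm finds a solution of power at most
$2^{N^c}N/T\le1$, and by Lemma~\ref{lem:served} its allocation serves
all users. If the answer is no, no allocation serves all users.
Inspecting the allocation therefore decides X3C.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We have given a short proof that minimum-power channel allocation with
the logarithmic rate function is NP-hard. With three well-separated
gain levels, the inequality $1+gP\le ge^P$ reduces the power budget to
the condition that every user holds one strong or three medium
channels. Hardness then follows by counting, both for the original
problem and for consecutive blocks of given sizes. With exponentially
large gains, the same instances show that approximation within
$2^{N^c}$ is NP-hard as well.

\appendix
\section{A Variant with Unit Targets}
\label{sec:unit}

We show that finding an optimal allocation for MPCA is NP-hard even if
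all targets equal $1$ and all gains are in $\{1,2,4\}$. Take the users
and channels in the proof of Theorem~\ref{theo:nphard}, but let the
medium gain be $2$, the strong gain $4$, and every target $1$.

Consider an optimal solution, and let $x_n$ and $P_n$ be the rate and
power on channel $n$, both zero if the channel is not allocated. Every
user has rate exactly $1$, so $0\le x_n\le1$ and $\sum_n x_n=s$. Put
$f(x)=(2^x-1)/2$ and $\lambda=f'(1/3)$. On an element channel, the
gain is at most $2$, and strict convexity of $f$ gives
\[
P_n\ \ge\ f(x_n)\ \ge\ f(1/3)+\lambda(x_n-1/3),
\]
with equality throughout only if $x_n=1/3$ and the gain is $2$. On a
spare channel, $P_n=f(x_n)/2$. The slope of $f/2$ on $[0,1]$ is at
most $f'(1)/2=f'(0)<\lambda$, so
\[
P_n\ \ge\ 1/4+\lambda(x_n-1),
\]
with equality only if $x_n=1$. When we sum over all channels, the
terms in $\lambda$ cancel. Hence the total power is at least
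$3qf(1/3)+(s-q)/4$.

If $q$ triples are pairwise disjoint, the allocation in the proof of
Theorem~\ref{theo:nphard} attains this bound. Every optimal solution
then has equality on all channels. Each user without a spare channel
thus obtains its rate in three parts of $1/3$, from its own three
element channels, and there are at least $q$ such users. If no $q$
triples are pairwise disjoint, no allocation gives $q$ users all their
element channels. An optimal allocation therefore decides X3C.

\end{document}
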